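# Can Unfreezing Hurt? A Sharp Comparison of Classic and Asymmetric LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) starts with one factor at zero. Classic LoRA then trains both factors, while Asymmetric LoRA freezes the nonzero factor $A_0$. We ask how far classic LoRA can fall behind its frozen counterpart, and answer this exactly for gradient flow on matrix factorization. Let $\kappa$ be the condition number of $A_0^\top A_0$. For every target, each singular value of the classic residual at time $\kappa t$ is at most the corresponding singular value of the frozen residual at time $t$. For no initialization can $\kappa$ be lowered. Moreover, classic LoRA matches the *limiting* frozen residual, to any given tolerance, after an explicit time that depends on neither the target nor the dimensions. The proofs use a monotone quadratic form that works at every initialization scale and extends to alternating gradient descent. As an application, guarantees for High-Rank Preheating transfer from frozen to classic LoRA.

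## 1 Introduction

LoRA [2] adapts a pre-trained weight matrix by adding a low-rank product $BA^\top$. Freezing $A$ [3, 4] makes the model linear in the trained parameters, and for matrix factorization it gives an explicit trajectory. Training both factors is more expressive, but the objective then has saddle points, near which training can stall for arbitrarily long.

Chen et al. [1] use the frozen flow to design High-Rank Preheating (HRP). Their guarantee for HRP concerns Asymmetric LoRA, although their experiments fine-tune both factors. They connect the two flows for short times, and for initialization at the target's leading singular vectors. This raises a question: **from the same initialization, can unfreezing make training worse, and by how much?**

Loss decrease alone does not answer it, because the initial loss is at least the loss of every saddle. Our contributions are as follows.

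1. We prove that the worst-case delay caused by unfreezing, measured on all singular values of the residual, is exactly $\kappa$. It disappears precisely for orthogonal initialization.

2. We prove that classic LoRA matches the limiting frozen residual, to a given tolerance, within a target-independent time. This time is asymptotically sharp. We also give comparisons for arbitrary learning-rate schedules and for alternating gradient descent.

3. We transfer HRP guarantees to classic LoRA and give a deterministic test for convergence to the global optimum. For sketch initialization we obtain a gap-free error bound on targets of arbitrary rank.

## 2 Related Work

**Role of initialization.** Xu et al. [6] analyze LoRA gradient flow from small and spectral initializations. Rushka and Klabjan [7] study its trade-off between rank and accuracy. Ward and Kolda [8] and Li et al. [9] initialize one factor with a sketch of the target. Ward and Kolda use a large initial factor that moves little, and note that their argument requires an exactly low-rank target. Our bounds need neither condition.

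**Frozen LoRA variants.** Freezing is proposed in [3, 4], and unequal learning rates in [5]. The frozen flow is also the linearization of classic LoRA at initialization. Lazy-training theory [10] shows that a model stays close to its linearization at large scale. Our comparison is one-sided and holds however far the trajectories separate.

**Matrix factorization.** The imbalance between the factors is conserved under gradient flow [11]. Exact solutions are known for aligned initialization or isotropic imbalance [12, 13]. For general imbalance, the closest result is that of Min et al. [14], who obtain exponential rates from an imbalance level and a margin. Both quantities vanish when one factor is zero and the other has fewer columns than rows, which is our setting. See also [15] for recent exponential convergence results. We know of no earlier all-time comparison with the frozen flow for general initialization.

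## 3 Theory: When Unfreezing Matters

Subsection 3.2 shows that unfreezing can cause a delay, and Subsection 3.3 gives the matching upper bound. Subsection 3.4 shows how soon classic LoRA reaches the frozen limit.

### 3.1 Framework

Fix a target $M\in\mathbb R^{b\times a}$ and factors $A\in\mathbb R^{a\times r}$, $B\in\mathbb R^{b\times r}$. The residual is $E=M-BA^\top$ and the loss is $\mathcal L=\frac12\|E\|_F^2$. After absorbing the LoRA multiplier and rescaling time, the gradient flow of [1] is

$$\dot A=\eta E^\top B,\qquad \dot B=EA,\qquad B_0=0. \tag{1}$$

Initializing $A$ at zero instead amounts to transposing $M$. Unless stated otherwise, $\eta>0$ is constant, $b\ge2$, and $\operatorname{rank}A_0=r<a$. We call (1) **classic LoRA** for every such $\eta$. Put

$$Y_0=A_0A_0^\top,\qquad d=\lambda_{\min}(A_0^\top A_0),\qquad \kappa=\lambda_{\max}(A_0^\top A_0)/d,$$

and let $\Pi$ be the orthogonal projector onto the range of $A_0$. We call the initialization *orthogonal* if $\kappa=1$.

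**Asymmetric LoRA** is the case $\eta=0$. We mark its quantities with a tilde:

$$\tilde E_t=Me^{-tY_0},\qquad \tilde E_\infty=M(I-\Pi).$$

Write $\sigma_j$ for the $j$-th largest singular value. The *delay* of $A_0$ is

$$\operatorname{delay}(A_0)=\inf\big\{c>0:\ \sigma_j(E_{ct})\le\sigma_j(\tilde E_t)\ \text{ for all } M,\ t\ge0,\ j\big\}.$$

A comparison of all singular values implies the same comparison for every unitarily invariant norm, and hence for the loss.

### 3.2 Ill-conditioned initialization leads to delay

The two losses have the same derivative at $t=0$, so the delay is at least 1. Every non-orthogonal initialization does worse.

**Theorem 1.** *Suppose $\kappa>1$ and $0<c<\kappa$. For every $K>0$ there are a rank-two target $M$ and a time $t$ such that*

$$\sigma_2(E_{ct})>K\,\sigma_2(\tilde E_t).$$

The proof is in Appendix A.2. Moving $A$ transfers a little residual from a quickly learned direction to a slowly learned one. The transferred part is small, but it eventually exceeds what the frozen flow leaves in the fast direction.

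### 3.3 The condition number bounds the delay

**Theorem 2.** *For all $M$, $t\ge0$ and $j$,*

$$\sigma_j(E_t)\le\sigma_j\big(M(I+w_tY_0)^{-1/2}\big),\qquad w_t=\frac{e^{2dt}-1}{d}. \tag{2}$$

*Consequently $\sigma_j(E_{\kappa t})\le\sigma_j(\tilde E_t)$, and*

$$\operatorname{delay}(A_0)=\kappa .$$

*For arbitrary $A_0$ and any bounded piecewise continuous schedule $\eta(t)\ge0$, inequality (2) holds with $w_t=2t$.*

The proof is in Appendix A.3. Letting $t\to\infty$ shows that unfreezing never worsens any singular value of the limiting residual. This includes the initializations from which classic LoRA converges to a saddle.

For Gaussian $A_0$ and $0<x<\sqrt a-\sqrt r$, the standard singular value bounds [16] give

$$\kappa\le\left(\frac{\sqrt a+\sqrt r+x}{\sqrt a-\sqrt r-x}\right)^2$$

with probability at least $1-2e^{-x^2/2}$. The delay is therefore close to 1 in wide layers.

For the loss alone, we also have comparisons that do not involve $\kappa$.

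**Theorem 3.** *For every target and every schedule as in Theorem 2,*

$$\mathcal L_0-\mathcal L_t\ge\tfrac34(\mathcal L_0-\tilde{\mathcal L}_t).$$

*If $\eta$ is constant and $M$ has rank one, then $\mathcal L_t\le\tilde{\mathcal L}_t$ for all $t$.*

The proof is in Appendix A.4.

### 3.4 Classic LoRA reaches the frozen limit quickly

For a tolerance $s>0$, put $\bar s=\sqrt\eta\,s$ and $\omega=\sqrt{\bar s^2+d^2/4}$. Define

$$\tau(s)=\int_0^1\frac{\mathrm d\rho}{\bar s(1-\rho^2)+d\rho}=\frac1{2\omega}\log\frac{(\bar s+d/2+\omega)^2}{\bar s\,d}.$$

**Theorem 4.** *For all $M$, all $j$ and all $t\ge\tau(s)$,*

$$\sigma_j(E_t)\le\max\{s,\ \sigma_j(\tilde E_\infty)\}.$$

*For each fixed $c<1$, this fails with $c\,\tau(s)$ in place of $\tau(s)$ whenever $\bar s/d$ is sufficiently large or sufficiently small.*

The proof is in Appendix A.5. For fixed $s$ and small initialization, $\tau(s)\sim\log(1/d)/(2\bar s)$, whereas the slowest frozen direction has time scale $1/d$. Thus classic LoRA needs only logarithmic time to match, above level $s$, everything that freezing can ever achieve.

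The comparison also survives finite step sizes. Call $B\leftarrow B+hEA$ with $h\|A\|_2^2\le1$ a *$B$-step*. Call $A\leftarrow A+hE^\top B$ with $h\|B\|_2^2\le1$ an *$A$-step*. The length $h>0$ may vary between steps.

**Theorem 5.** *Start from $B_0=0$ and any $A_0$, and take finitely many such steps in any order. If the $B$-steps have total length $t$, the final residual satisfies (2) with $w_t=2t$.*

The proof is in Appendix A.6.

## 4 Application: High-Rank Preheating

HRP briefly trains a higher-rank frozen adapter and uses the leading $r$ right singular vectors of the result as $A_0$. Hence $d=\kappa=1$. A simpler option is to preheat at rank $r$ for one step with a Gaussian frozen factor and keep the trained factor. Up to scale this gives $A_0=M^\top\Omega$, the sketch used in [8, 9], which can be badly conditioned.

Let $\mathcal L_k^*=\frac12\sum_{i>k}\sigma_i(M)^2$ be the optimal rank-$k$ loss.

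**Theorem 6.**

*(a) For every draw of the HRP initialization, classic LoRA satisfies*

$$\mathcal L_t\le\tilde{\mathcal L}_\infty+e^{-2t}(\mathcal L_0-\tilde{\mathcal L}_\infty).$$

*(b) For any initialization with $\|M(I-\Pi)\|_2<\sigma_r(M)$, classic LoRA satisfies $\mathcal L_t\to\mathcal L_r^*$.*

*(c) Let $A_0=M^\top\Omega$, where $\Omega\in\mathbb R^{b\times r}$ has independent $\mathcal N(0,\nu^2)$ entries. For every target, every schedule, $t>0$ and $1\le k\le\min\{r-2,b\}$,*

$$\mathbb E\,\mathcal L_t\le\Big(1+\frac{k}{r-k-1}\Big)\mathcal L_k^*+\frac{k}{4(r-k-1)\nu^2t}.$$

*The bound in (c) also holds for alternating gradient descent once the $B$-steps have total length at least $t$.*

The proof is in Appendix A.7. By (a), any upper bound on $\mathbb E\tilde{\mathcal L}_\infty$, the quantity studied in Theorem 6 of [1], applies to classic LoRA with an explicit rate.

The test in (b) depends only on the range of $A_0$. Its strict inequality is needed. If $\sigma_r(M)>\sigma_{r+1}(M)$ and $A_0$ consists of the right singular vectors numbered $1,\dots,r-1,r+1$, then equality holds, and Theorem 2 of [1] shows that the optimum is missed.

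In (c), the first term is the randomized SVD bound of [17]. The second term does not depend on $M$.

## 5 Conclusion

In matrix factorization, unfreezing delays the singular values of the residual by a worst-case factor of exactly $\kappa$, and it never worsens their limits. One finer question remains open. The example in Theorem 1 concerns the second singular value, so the loss itself might satisfy $\mathcal L_t\le\tilde{\mathcal L}_t$ for all $M$ and $A_0$. We have proved this only for orthogonal initializations and for rank-one targets. Other objectives and simultaneous gradient steps are not covered.

## A Proofs of Theorems

### A.1 Notations and Lemmas

Since $\dot{\mathcal L}=-\|EA\|_F^2-\eta\|E^\top B\|_F^2$, the velocities in (1) are square integrable, and solutions exist for all time.

For constant $\eta$, differentiation gives the conservation law

$$A^\top A=A_0^\top A_0+\eta B^\top B\succeq dI. \tag{3}$$

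Multiplying $M$ and $B$ by $\sqrt\eta$ reduces this case to $\eta=1$. Then $X=BA^\top=M-E$, $Y=AA^\top$ and $Z=BB^\top$ satisfy the closed system used in [1]:

$$\dot E=-EY-ZE,\qquad \dot Y=E^\top X+X^\top E,\qquad \dot Z=EX^\top+XE^\top. \tag{4}$$

Call a nonnegative triple $(\alpha,\beta,\gamma)$ *admissible* if $\alpha\beta=\gamma(1+\gamma)$. Fix $s>0$. For $u\in\mathbb R^b$ and $v\in\mathbb R^a$, write $p=A^\top v$ and $q=B^\top u$, and define the quadratic form

$$\Psi(u,v)=s(|u|^2+|v|^2)-2u^\top Ev+\alpha|p|^2+2\gamma\,p\cdot q+\beta|q|^2 .$$

Its *index* is the largest dimension of a subspace on which it is negative definite.

Let $R(w)=M(I+wY_0)^{-1/2}$. Each $\sigma_j(R(w))$ is nonincreasing in $w\ge0$ and tends to $\sigma_j(\tilde E_\infty)$ as $w\to\infty$.

**Lemma 1.** *For the triple $(0,0,0)$, the index of $\Psi$ is the number of singular values of $E$ exceeding $s$. At $(A,B)=(A_0,0)$, for any admissible triple, it is the number of singular values of $R(\alpha/s)$ exceeding $s$.*

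*Proof.* In the first case the eigenvalues of the form are $s\pm\sigma_i(E)$ and possibly $s$. In the second case $q=0$, and substituting $v=(I+\frac\alpha sY_0)^{-1/2}\hat v$ reduces to the first. ∎

**Lemma 2.** *Let $A,B$ follow (1) with any schedule, and suppose $A^\top A\succeq\delta(t)I$ with $\delta\ge0$. Let $\alpha>0$, $\gamma\ge0$ and $\beta=\gamma(1+\gamma)/\alpha$ satisfy*

$$-\dot\alpha=2(1+\gamma)(s+\delta\alpha),\qquad -\dot\gamma=s(\eta\alpha+\beta)+2\delta\gamma(1+\gamma). \tag{5}$$

*Then the index of $\Psi$ is nonincreasing in time.*

*Proof.* Put

$$x=\alpha p+\gamma q,\qquad y=\gamma p+\beta q,\qquad \xi=p+y,\qquad \zeta=q+x.$$

Move the test vectors by the linear equations $\dot v=A\xi$ and $\dot u=\eta B\zeta$. Using $\dot E=-EAA^\top-\eta BB^\top E$, we get

$$\frac{\mathrm d}{\mathrm dt}(u^\top Ev)=\eta\,x\cdot B^\top Ev+y\cdot A^\top E^\top u,$$

$$\dot p=\eta B^\top Ev+A^\top A\xi,\qquad \dot q=A^\top E^\top u+\eta B^\top B\zeta .$$

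The motion of $p$ and $q$ contributes $2x\cdot\dot p+2y\cdot\dot q$ to $\dot\Psi$, so all terms containing $E$ cancel:

$$\dot\Psi=2s\,\xi\cdot p+2s\eta\,\zeta\cdot q+2x^\top A^\top A\xi+2\eta\,y^\top B^\top B\zeta+\dot\alpha|p|^2+2\dot\gamma\,p\cdot q+\dot\beta|q|^2 .$$

Admissibility gives $(1+\gamma)x=\alpha\xi$ and $(1+\gamma)y=\beta\zeta$. Hence $y^\top B^\top B\zeta\ge0$, and

$$x^\top A^\top A\xi\ge\delta\,x\cdot\xi=\delta\big[\alpha(1+\gamma)|p|^2+2\gamma(1+\gamma)\,p\cdot q+\beta\gamma|q|^2\big].$$

Also $\xi\cdot p=(1+\gamma)|p|^2+\beta\,p\cdot q$ and $\zeta\cdot q=(1+\gamma)|q|^2+\alpha\,p\cdot q$. Finally, (5) implies

$$-\dot\beta=s\eta(1+2\gamma)-s\beta/\alpha+2\delta\beta\gamma. \tag{6}$$

After substitution, the coefficients of $|p|^2$ and $p\cdot q$ vanish, leaving

$$\dot\Psi\ge s(\eta+\beta/\alpha)|q|^2\ge0 .$$

The flow of $(u,v)$ is linear and invertible. A negative subspace at a later time therefore pulls back to a negative subspace of the same dimension at any earlier time. ∎

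**Lemma 3.** *Suppose $\sigma_j(E_T)>s>0$.*

*(i) For constant $\eta$, $\sigma_j(R(w_T))>s$. For any schedule, $\sigma_j(R(2T))>s$.*

*(ii) If $\eta$ is constant and $T\ge\tau(s)$, then $\sigma_j(R(w))>s$ for every $w\ge0$.*

*Proof.* By Lemma 1 and continuity, for some $\varepsilon>0$ the form at time $T$ with triple $(\varepsilon,0,0)$ has index at least $j$. Fix $N>\varepsilon$ and solve (5) backward from this triple. For constant $\eta$, use $\delta=d$ until $\alpha$ reaches $N$ and $\delta=0$ afterward, as (3) permits. For a general schedule use $\delta=0$ throughout.

We first check that the solution reaches time 0. Let primes denote derivatives in reversed time. We have $\gamma\ge0$, and $\alpha$ increases. Put $\theta=\beta/\alpha$, so that $\gamma\le\alpha\sqrt\theta$. By (5) and (6),

$$\theta'\le s\eta(1+2\gamma)/\alpha\le s\eta(1/\varepsilon+2\sqrt\theta).$$

Thus $\theta$ is bounded on $[0,T]$, and $\gamma\le C\alpha$ for a constant $C$. Since $\delta\alpha$ is bounded, $\alpha'$ is at most an affine function of $\alpha$, and no blow-up occurs.

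Lemmas 1 and 2 now give $\sigma_j(R(\alpha_0/s))>s$, where $\alpha_0$ is the value at time 0.

For (i), integrate $\alpha'\ge2(s+\delta\alpha)$. For a general schedule this gives $\alpha_0\ge2sT$. For constant $\eta$ it gives $\alpha_0\ge\min\{N,sw_T\}$, and we take $N\ge sw_T$.

For (ii), it suffices to show that $\alpha_0\ge N$ for every $N$. Otherwise $\delta=d$ throughout. The function $\rho=\sqrt{\gamma/(1+\gamma)}$ starts at 0 and lies in $(0,1)$ at positive reversed times. Since $\eta\alpha+\beta\ge2\sqrt{\eta\gamma(1+\gamma)}$, equation (5) gives

$$\rho'\ge\bar s(1-\rho^2)+d\rho .$$

Separating variables and using $\rho<1$ yields $T<\tau(s)$, a contradiction. ∎

### A.2 Proof for Theorem 1

Take $\eta=1$ and put $D=\kappa d$. Choose orthonormal eigenvectors of $Y_0$ with eigenvalues $(y_1,y_2,y_3)=(0,d,D)$. In these three input coordinates and any two output coordinates, let

$$M=\varepsilon\begin{pmatrix}1&1&1\\0&0&1\end{pmatrix},$$

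with zeros elsewhere. By uniqueness, (4) restricts to these coordinates, and we work there. Deleting the second row of $\tilde E_t$ leaves rank one, so

$$\sigma_2(\tilde E_t)\le\varepsilon e^{-Dt}. \tag{7}$$

Let $n_t$ be the cross product of the two rows of $E_t$. Then $|n_t|=\sigma_1(E_t)\sigma_2(E_t)$, and (4) gives $\dot n=(Y-\operatorname{tr}Y-\operatorname{tr}Z)\,n$. Set

$$N_t=\varepsilon^{-2}\exp\Big(\int_0^t(\operatorname{tr}Y+\operatorname{tr}Z-D)\Big)\,n_t .$$

Then $\dot N=(Y-D)N$ and $N_0=(1,-1,0)^\top$.

We estimate this system for $\varepsilon t\le1$. Since $\|E_t\|_F\le\|M\|_F=2\varepsilon$, both $Y_t-Y_0$ and $Z_t$ are $O(\varepsilon^2t)$. The matrices $e^{-tY_0}$ and $e^{t(Y_0-D)}$ are contractions, so Duhamel's formula and Grönwall's inequality give

$$E_t=\tilde E_t+O(\varepsilon^3t^2),\qquad N_t=e^{t(Y_0-D)}N_0+O(\varepsilon^2t^2).$$

Inserting the first estimate into (4), we obtain for $i=1,2$

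$$(Y_t)_{3i}=\varepsilon^2H(y_i,t)+O(\varepsilon^4t^3),\qquad H(y,t)=\int_0^t\big(e^{-Dz}+e^{-yz}-2e^{-(D+y)z}\big)\,\mathrm dz .$$

The third row of $Y_0-D$ vanishes. Therefore

$$(N_t)_3=\varepsilon^2\int_0^t\big[H(0,z)e^{-Dz}-H(d,z)e^{-(D-d)z}\big]\,\mathrm dz+O(\varepsilon^4t^4).$$

For $0\le y<D$, exchanging the order of integration gives

$$\int_0^\infty H(y,z)e^{-(D-y)z}\,\mathrm dz=\frac1{(D-y)(2D-y)} .$$

This is strictly increasing in $y$, so the integral in the formula for $(N_t)_3$ has a nonzero limit $J$ as $t\to\infty$.

Now take $t=3\log(1/\varepsilon)/(D-cd)$ and let $\varepsilon\to0$. Up to time $ct$ we have $\operatorname{tr}Y+\operatorname{tr}Z-D=d+O(\varepsilon^2t)$. Hence

$$\sigma_2(E_{ct})\ge\frac{|n_{ct}|}{2\varepsilon}\ge\big(|J|/2-o(1)\big)\,\varepsilon^3e^{-cdt}.$$

By (7), the ratio $\sigma_2(E_{ct})/\sigma_2(\tilde E_t)$ is at least $(|J|/2-o(1))/\varepsilon$, which is unbounded. ∎

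### A.3 Proof for Theorem 2

Apply Lemma 3(i) to every positive $s<\sigma_j(E_t)$. This proves (2) and its version for schedules.

Each nonzero eigenvalue $y$ of $Y_0$ lies in $[d,\kappa d]$, so

$$1+w_{\kappa t}\,y\ge e^{2d\kappa t}\ge e^{2ty}.$$

Thus $(I+w_{\kappa t}Y_0)^{-1}\preceq e^{-2tY_0}$, and $\sigma_j(E_{\kappa t})\le\sigma_j(\tilde E_t)$ follows. The matching lower bound on the delay is Theorem 1 when $\kappa>1$, and the observation preceding it when $\kappa=1$. ∎

### A.4 Proof for Theorem 3

**General targets.** Sum the squares of (2) with $w_t=2t$ and diagonalize $Y_0$. It then suffices to show that $x/(1+x)\ge\frac34(1-e^{-x})$ for $x\ge0$. This is equivalent to $(3-x)e^x\le3+3x$. The Taylor series gives $(3-x)e^x\le3+2x+x^2/2-x^4/24$, and $x/2-x^3/24\le2/3$ completes the argument.

**Rank-one targets.** Take $\eta=1$ and $M=um^\top$ with $|u|=1$. System (4) depends on $A_0$ only through $Y_0$, and does so continuously. We may therefore assume that $Y_0=\operatorname{diag}(y_i)$ has distinct positive entries, and replace $A_0$ by the square matrix $Y_0^{1/2}$.

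Then $B=uz^\top$ and $E=ue^\top$ for vectors $z,e$. Put $g=A^\top e$, $\ell=|e|^2$ and $\rho=|z|^2$. By (1) and (3), $A^\top A=Y_0+zz^\top$ and

$$\dot z=g,\qquad \dot g=(\ell-z\cdot g)z-(Y_0+\rho)g,\qquad \dot\ell=-2|g|^2-2\rho\ell .$$

Following the form of Uhlenbeck's integrals for the Neumann system (see [18]), define

$$W_{ik}=z_ig_k-z_kg_i,\qquad F_i=g_i^2-\ell z_i^2+\sum_{k\ne i}\frac{W_{ik}^2}{y_k-y_i}.$$

Since $A$ is invertible, $\ell=g^\top(Y_0+zz^\top)^{-1}g$. The Sherman–Morrison formula and Lagrange's identity give

$$\ell\Big(1+\sum_i\frac{z_i^2}{y_i}\Big)=\sum_i\frac{g_i^2}{y_i}+\sum_{i<k}\frac{W_{ik}^2}{y_iy_k}.$$

This says exactly that $\ell=\sum_iF_i/y_i$.

Next, $\dot W_{ik}=-(y_i+\rho)W_{ik}-(y_k-y_i)z_ig_k$. Therefore

$$\dot F_i+2(y_i+\rho)F_i=-2(z\cdot g)z_ig_i+2|g|^2z_i^2-2y_i\ell z_i^2-2z_i\sum_kW_{ik}g_k .$$

Because $\sum_kW_{ik}g_k=z_i|g|^2-g_i(z\cdot g)$, the right side equals $-2y_i\ell z_i^2\le0$. Since $F_i(0)=y_im_i^2\ge0$ and $\rho\ge0$, it follows that $F_i(t)\le y_im_i^2e^{-2y_it}$. Summing gives

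$$2\mathcal L_t=\ell(t)\le\sum_im_i^2e^{-2y_it}=2\tilde{\mathcal L}_t.\qquad∎$$

### A.5 Proof for Theorem 4

Suppose $\sigma_j(E_t)>s'>\max\{s,\sigma_j(\tilde E_\infty)\}$. Since $\tau$ is decreasing, $t\ge\tau(s')$. Lemma 3(ii) gives $\sigma_j(R(w))>s'$ for all $w$. Letting $w\to\infty$ gives a contradiction.

For sharpness, take $\eta=1$ and $M=\sigma uv^\top$, with unit vectors $u,v$ and $Y_0v=dv$. Then $\tilde E_\infty=0$ and $X_t=x(t)uv^\top$, where

$$\dot x=(\sigma-x)\sqrt{d^2+4x^2}.$$

The time needed to reduce the residual to $s$ is thus at least

$$\int_0^{\sigma-s}\frac{\mathrm dx}{(\sigma-x)(d+2x)} .$$

Fix $\varepsilon>0$.

- If $s/d\to\infty$, take $\sigma=(1+\varepsilon)s$. The integral is at least $\log(1+2\varepsilon s/d)/(2(1+\varepsilon)s)$, while $\tau(s)\sim\log(s/d)/(2s)$.
- If $s/d\to0$, take $\sigma=\varepsilon d$. The integral is at least $\log(\varepsilon d/s)/((1+2\varepsilon)d)$, while $\tau(s)\sim\log(d/s)/d$.

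Choosing $\varepsilon$ with $c(1+2\varepsilon)<1$ proves both claims. ∎

### A.6 Proof for Theorem 5

We pull the form $\Psi$ back through one step at a time. With $\pi=\alpha/(1+\gamma)$, admissible triples correspond to pairs $\pi,\beta\ge0$ through $\gamma=\pi\beta$ and $\alpha=\pi+\pi^2\beta$. The last three terms of $\Psi$ become

$$\pi|p|^2+\beta|q+\pi p|^2 .$$

Consider a $B$-step $B_+=B+hEA$. Let $\Psi_+$ be the form after the step, with parameters $(\pi_+,\beta)$. Let $\Psi$ be the form before the step, with parameters $(\pi,\beta)$, where $\pi=\pi_++hs$. Given $(u,v_+)$, define

$$\theta=hs/\pi\in(0,1],\qquad g=v_+-E^\top u/s,\qquad v=v_+-\theta g .$$

Then $B_+^\top u+\pi_+A^\top v_+=B^\top u+\pi A^\top v$, so the two $\beta$-terms agree. Expanding the remaining terms with $E_+=E(I-hAA^\top)$ gives

$$\Psi_+(u,v_+)-\Psi(u,v)=s\theta\big[(2-\theta)|g|^2-h|A^\top g|^2\big]+hs|A^\top v_+|^2\ge hs|A^\top v_+|^2. \tag{8}$$

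This pullback leaves $\beta$ unchanged and increases $\alpha$ by at least $hs$.

The last term of (8) allows a second increase. Given an admissible triple $(\alpha_+,\beta_+,\gamma_+)$ after the step, apply (8) to the admissible triple

$$\Big(\alpha_++hs,\ \frac{\alpha_+\beta_+}{\alpha_++hs},\ \gamma_+\Big).$$

Its form exceeds the given one by at most $hs|A^\top v_+|^2$. We obtain an admissible triple before the step with $\alpha\ge\alpha_++2hs$, whose form at $(u,v)$ is at most the given form at $(u,v_+)$.

For an $A$-step, use (8) with $(A,v,\alpha,E)$ and $(B,u,\beta,E^\top)$ exchanged. This pullback leaves $\alpha$ unchanged.

Each pullback is linear in the test vectors and does not increase the value of the form. It is therefore injective on any negative subspace and maps it to a negative subspace. Start from the triple $(0,0,0)$ at the last iterate. At initialization we reach a form with $\alpha\ge2st$ and at least the same index. Lemma 1 completes the proof. ∎

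### A.7 Proof for Theorem 6

**(a)** Here $Y_0=\Pi$, so $\tilde E_t=M(I-\Pi)+e^{-t}M\Pi$. Apply Theorem 2 with $\kappa=1$.

**(b)** By (3),

$$\eta\|B^\top B\|_F^2\le\operatorname{tr}(A^\top A\,B^\top B)=\|X\|_F^2\le4\|M\|_F^2 .$$

Thus $B$ is bounded, and (3) then bounds $A$. Every limit point of a bounded gradient flow is critical, so there $EA=0$ and $E^\top B=0$.

It follows that $EX^\top=0$ and $E^\top X=0$ at such a point. The nonzero singular values of $M$ are therefore those of $X$ together with those of $E$. Theorem 2 gives $\|E\|_2\le\|M(I-\Pi)\|_2<\sigma_r(M)$, so $X$ carries the leading $r$ singular values. Every limit point has loss $\mathcal L_r^*$.

**(c)** Theorem 2 or Theorem 5, together with the ridge regression identity, gives

$$2\mathcal L_t\le\|R(2t)\|_F^2=\min_{C\in\mathbb R^{b\times r}}\Big\{\|M-C\Omega^\top M\|_F^2+\frac{\|C\|_F^2}{2t}\Big\}.$$

We bound the minimum by the Gaussian argument of [17]. Let $U_k$ contain the leading $k$ left singular vectors of $M$. Put $M_>=(I-U_kU_k^\top)M$ and $G=\Omega^\top U_k$, and choose $C=U_kG^+$. Almost surely $G^+G=I$, so

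$$\|M-C\Omega^\top M\|_F^2=\|M_>\|_F^2+\|G^+\Omega^\top M_>\|_F^2 .$$

The matrices $G$ and $\Omega^\top M_>$ are independent, so the last term has expectation $\nu^2\|M_>\|_F^2\,\mathbb E\|G^+\|_F^2$. The mean of the inverse Wishart distribution gives

$$\mathbb E\|C\|_F^2=\mathbb E\|G^+\|_F^2=\frac{k}{\nu^2(r-k-1)} .$$

Substituting $\|M_>\|_F^2=2\mathcal L_k^*$ proves the bound. ∎
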